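# The Exact Lasso and Minimax Errors Under Arbitrary Row Dependence in the Sparse Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact error formulas for the lasso with dependent samples have been confined to weak dependence, which excludes designs as basic as random walks. We study $k$-sparse regression in dimension $d$ with design $X=AZ$, where $Z$ has i.i.d. sub-Gaussian entries and the row-mixing matrix $A$ is arbitrary. We give a universal deterministic equivalent for the lasso. We then show that its best worst-case squared error and the minimax squared error are obtained by equating $2k\log(d/k)$ to a resolvent trace and to a log-determinant of $A^\top A$, respectively. For $n$ observations of random-walk covariates, the two $\ell^2$ errors are $4\sigma k\log(d/k)/n$ and $2\sigma k\log(d/k)/n$. For covariates integrated of order $\omega>1/2$, the lasso loses exactly the factor $(2\omega)^{2\omega}$ in squared error. The lower bound over all lasso tunings is proved for Gaussian $Z$. All other results hold for every sub-Gaussian law.

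## 1 Introduction

Sparse regression is often applied to samples that are far from independent. Consider estimating a $k$-sparse vector $\beta^\star\in\mathbb R^d$ from
$$y=X\beta^\star+\xi\in\mathbb R^n,\qquad X=AZB,\qquad \xi\sim\mathcal N(0,\sigma^2I_n).\tag{1.1}$$
Here $Z$ has i.i.d. entries, and the deterministic matrices $A$ and $B$ mix its rows and columns [2]. The standard estimator is the lasso
$$\hat\beta\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}.\tag{1.2}$$

Mesforush and Parhi [1] studied this model with $\lambda$ fixed, $d\asymp n$, $k=o(n)$, and $A,B$ bounded in operator norm. Under a dual-feasibility condition, they showed that $\hat\beta$ equals the oracle lasso on the true support. It then converges to a deterministic lasso that sees $A$ only through $\tau_n=\operatorname{tr}(A^\top A)/n$.

That result leaves the statistical effect of dependence open. For fixed $\lambda$, the squared error (SE) is a bias of constant order in which the noise plays no role. The norm bound also excludes the designs for which dependence matters most. If the columns of $X$ are random walks, then $\|A\|_{\rm op}\asymp n$ and the sample Gram matrix does not concentrate. This leads to the following question.

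> *For an arbitrary row-mixing matrix, how small can the lasso error be made, and can any estimator do better?*

### 1.1 Contributions and Outline

Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $H=A^\top A$. Put $L=\log(d/k)$ and
$$\mathcal D(\rho)=\sum_i\frac{\rho a_i}{\sigma^2+\rho a_i},\qquad \mathcal I(\rho)=\sum_i\log\Big(1+\frac{\rho a_i}{\sigma^2}\Big).$$
For $B=I$, the worst-case SE of the best-tuned lasso and the minimax SE are given by
$$\mathcal D(\rho_{\rm lasso})=2kL,\qquad \mathcal I(\rho_{\rm mm})=2kL.\tag{1.3}$$
Theorems 2 and 3 make this precise. They require no bound on $\|A\|_{\rm op}$, no condition on the singular vectors of $A$, and no proportionality between $n$ and $d$. Proposition 1 treats well-conditioned $B$ up to constants.

Under strong dependence the lasso is not the oracle lasso. It selects many more than $k$ inactive columns, with small coefficients. Together these columns act like one free vector $\zeta\in\mathbb R^n$, added to $Z\beta$ at the price $\lambda\|\zeta\|_2/\sqrt{2L}$. This vector absorbs the large singular directions of $A$. Building it into a primal-dual witness gives Theorem 1, in which $\tau_n$ is replaced by a resolvent trace.

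Section 2 states the results and Section 3 evaluates them. Sections 4–6 contain the proofs, with the longer lemmas proved in the appendices.

### 1.2 Related work

**Exact Asymptotics and Universality.** In the proportional regime, exact lasso formulas are known for independent Gaussian rows [6, 7] and for Gaussian designs $AZ$ with $\tau_n=O(1)$ [8]. Resolvent traces like ours appear in [2, 8]. Universality and its limits are studied in [9–12], and Bayes-optimal errors for stable autoregressive designs in [13]. These works do not cover the sparse regime with integrated covariates.

**Dependent Designs.** For stable time series, the usual lasso rates hold up to constants [5]. For unit-root covariates, the closest work is by Mei and Shi [4]. They take $\lambda$ to be a power of $\log d$ and bound the $\ell^2$ error by $k^{3/2}/n$, up to powers of $\log d$. Their model allows endogenous noise and serially correlated innovations, and ours does not. In model (1.1) we obtain the optimal order $kL/n$, using a penalty that decreases like $k^{-1/2}$.

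**Minimax Estimation.** For $A=I$ and Gaussian $Z$, the minimax constant is known when $k\log d=o(n)$ [14, 15]. Beyond that range the risk is known up to constants in an exponent [16], and there is a sharp threshold for binary signals [17]. Theorem 3 appears to be new even for $A=I$ and $n\asymp kL$.

**Proof Ingredients.** The witness method comes from [3]. Lemma 3 is a sharp one-direction form of the quotient property of random polytopes [18, 19]. Projecting the noise to justify a smaller penalty follows [20]. Our minimax estimator is a two-part code [21], and its analysis splits off large coordinates as in [22].

### 1.3 Notation

All quantities may depend on $n$, and "w.h.p." means with probability tending to one. Statements about $\hat\beta$ hold simultaneously for all minimizers. The columns of $Z$ are $Z_j$, and $Z_J$ is the submatrix indexed by $J$. The vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere. Constants $c,C$ may depend on the constants in the hypotheses. We write
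$$\Lambda=n\lambda,\qquad \ell=\Lambda/\sqrt{2L},\qquad \|w\|_\sharp=\|w\|_2+\|w\|_1/\sqrt k.$$

## 2 Main Results

The following two assumptions hold throughout.

**Assumption 1.** The support of $\beta^\star$ lies in a set $S$ of size $k$, where $k\to\infty$, $k/d\to0$ and $\log\log d=o(k)$.

**Assumption 2.** The matrix $A\in\mathbb R^{n\times n}$ is deterministic. The entries of $Z$ are i.i.d. and independent of $\xi$, with mean zero, variance one and uniformly bounded sub-Gaussian norm. Except in Proposition 1, $B=I$.

### 2.1 The Renormalized Deterministic Lasso

For $\kappa>0$, define
$$F_\kappa=H(H+\kappa I)^{-1},\qquad \tau(\kappa)=\frac\kappa n\operatorname{tr}F_\kappa,\qquad \beta^{\rm det}=\arg\min_\beta\Big\{\frac{\tau(\kappa)}2\|\beta-\beta^\star\|_2^2+\lambda\|\beta\|_1\Big\}.$$
Thus $\beta^{\rm det}$ soft-thresholds $\beta^\star$ at $\theta=\lambda/\tau(\kappa)$. The deterministic lasso of [1] is the limit $\kappa\to\infty$. Set
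$$r=\|\beta^{\rm det}-\beta^\star\|_2\le\sqrt k\,\theta,\qquad \Gamma_\kappa=\kappa^2r^2F_\kappa^2+\kappa\sigma^2F_\kappa(I-F_\kappa).$$

**Theorem 1.** Suppose that $\kappa$ satisfies the calibration
$$2L\operatorname{tr}\Gamma_\kappa\sim(n\lambda)^2\tag{2.1}$$
and the nondegeneracy conditions
$$\operatorname{tr}F_\kappa\asymp\operatorname{tr}F_\kappa(I-F_\kappa)\asymp kL,\qquad \operatorname{tr}F_\kappa\Gamma_\kappa\asymp\operatorname{tr}\Gamma_\kappa\asymp\kappa\sigma^2kL.\tag{2.2}$$
Then $\|\hat\beta-\beta^{\rm det}\|_2=o_{\mathbb P}(\sqrt k\,\theta)$, and $\|\hat\beta\|_0/k\to\infty$ in probability.

### 2.2 Worst-Case and Minimax Errors

The next theorem needs no nondegeneracy condition. Part (a) holds along every sequence of signals, and hence uniformly over $k$-sparse vectors.

**Theorem 2.**

(a) If $\mathcal D(\rho)/(2kL)\to\gamma\in(1,\infty)$ and $\lambda=\sigma^2\mathcal D(\rho)/(n\sqrt{k\rho})$, then
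$$\|\hat\beta-\beta^\star\|_2^2\le(1+o_{\mathbb P}(1))\rho.$$

(b) Suppose that $\limsup\mathcal D(\rho)/(2kL)<1$, that $Z$ is Gaussian, and that $|\beta_j^\star|\ge\sqrt\rho$ on $S$. Then for every deterministic sequence $\lambda>0$,
$$\|\hat\beta-\beta^\star\|_2^2\ge(1-o_{\mathbb P}(1))\rho.$$

**Remark 1.** We prove (b) over all tunings only for Gaussian $Z$. For the tunings covered by Theorem 1, the same threshold holds for every latent law. Indeed, Cauchy–Schwarz gives $(\kappa\operatorname{tr}F_\kappa)^2\le\mathcal D(r^2)\operatorname{tr}\Gamma_\kappa/r^2$. If $|\beta_j^\star|\ge\theta$ on $S$, then $r^2=k\theta^2$, and (2.1) yields $\mathcal D(r^2)\ge(2-o(1))kL$.

For the minimax problem, a few enormous eigenvalues must not account for a fixed share of $\mathcal I$. Some such condition is necessary, since a rank-one $A$ can make $\mathcal I$ arbitrarily large.

**Assumption 3.** At the scale $\rho$ under consideration,
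$$\lim_{M\to\infty}\limsup_n\frac1{kL}\sum_{i:\,\rho a_i>M\sigma^2}\log(1+\rho a_i/\sigma^2)=0.$$

**Theorem 3.** Suppose that Assumption 3 holds.

(a) If $\mathcal I(\rho)/(2kL)\to\gamma\in(1,\infty)$, there is an estimator with $\|\tilde\beta-\beta^\star\|_2^2\le\rho$ w.h.p., uniformly over $k$-sparse $\beta^\star$.

(b) Suppose that $\limsup\mathcal I(\rho)/(2kL)<1$, and let $\beta^\star=\sqrt{\rho/k}\,\mathbf 1_S$ with $S$ uniformly random. Then every estimator has $\|\tilde\beta-\beta^\star\|_2^2\ge(1-o_{\mathbb P}(1))\rho$.

With column mixing, the same two functions govern the rates.

**Proposition 1.** Let the singular values of $B$ lie in $[1/b,b]$. There are constants $C_1,C_2,C_3$, depending only on $b$ and the sub-Gaussian bound, such that the following holds. If $\mathcal D(\rho)=C_1kL$ and $\lambda=C_2\sigma^2L\sqrt{k/\rho}/n$, then $\|\hat\beta-\beta^\star\|_2^2\le C_3\rho$ w.h.p.

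Conversely, suppose that $\mathcal I(b^2\rho)\le kL/2$ and $n$ is large. Then for every estimator there is a $k$-sparse signal on which its SE exceeds $\rho/16$ with probability at least $1/2$.

The proof is in Appendix E.

## 3 Instantiations of the Main Results

### 3.1 Weakly Dependent Rows

Suppose that the spectral distributions of $H$ are uniformly integrable, $\tau_n\asymp1$, and $kL=o(n)$. For $\rho=o(\sigma^2)$, we have $\mathcal D(\rho)\sim\mathcal I(\rho)\sim\rho n\tau_n/\sigma^2$. Hence
$$\rho_{\rm lasso}\sim\rho_{\rm mm}\sim\frac{2\sigma^2kL}{n\tau_n},$$
and Assumption 3 holds at this scale. So the trace identified in [1] remains the only relevant feature of $A$, and the lasso is asymptotically minimax.

If instead $A=I$ and $2kL/n\to x>0$, then $\rho_{\rm mm}\sim\sigma^2(e^x-1)$. For $x<1$, we also have $\rho_{\rm lasso}\sim\sigma^2x/(1-x)$.

### 3.2 Integrated Covariates

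Say that $A$ is *integrated of order* $\omega$ if $a_j\le C(n/j)^{2\omega}$ for all $j$, and $a_j\sim(n/(\pi j))^{2\omega}$ whenever $j\to\infty$ and $j/n\to0$. The long-memory range $0<\omega<1/2$ falls under Section 3.1.

**Corollary 1.** If $\omega>1/2$ and $kL=o(n)$, then
$$\rho_{\rm mm}\sim\sigma^2\Big(2\sin\Big(\frac\pi{2\omega}\Big)\frac{kL}n\Big)^{2\omega},\qquad \rho_{\rm lasso}\sim(2\omega)^{2\omega}\rho_{\rm mm}.$$
For each fixed $\epsilon\in(0,1)$, Theorems 2 and 3 apply at $1\pm\epsilon$ times the respective values.

*Proof.* Let $N=(n/\pi)(\rho/\sigma^2)^{1/(2\omega)}\asymp kL$. Dominated convergence gives
$$\frac{\mathcal I(\rho)}N\to\int_0^\infty\log(1+x^{-2\omega})\,dx=\frac\pi{\sin(\pi/(2\omega))},\qquad \frac{\mathcal D(\rho)}N\to\int_0^\infty\frac{dx}{1+x^{2\omega}}=\frac\pi{2\omega\sin(\pi/(2\omega))}.$$
Assumption 3 follows from integrability of the first integrand at zero. ∎

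By Proposition 1, both errors have order $\sigma^2(kL/n)^{2\omega}$ for every well-conditioned $B$.

### 3.3 Random Walks

Let $A$ be the lower-triangular matrix of ones. Then $a_j=\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)^{-2}$, so $\omega=1$. The minimax $\ell^2$ error is therefore $(2+o(1))\sigma kL/n$. Theorem 1 gives the error curve of the lasso for every sub-Gaussian law of the increments.

**Corollary 2.** Let $kL=o(n)$, and let $\lambda=t\sigma/(2\sqrt k)$ with $t>0$ fixed. If $\min_{j\in S}|\beta_j^\star|\gg\sigma\sqrt kL/n$, then
$$\|\hat\beta-\beta^\star\|_2=\big(2(t+t^{-1})+o_{\mathbb P}(1)\big)\frac{\sigma kL}n.$$
Moreover, the proportion of false positives among the selected variables tends to one in probability.

*Proof.* Choose $\kappa$ with $\operatorname{tr}F_\kappa=s:=(1+t^{-2})kL$. As above, $s\sim n/(2\sqrt\kappa)$, $\operatorname{tr}F_\kappa^2\sim s/2$, and $\operatorname{tr}F_\kappa^3\sim3s/8$. It follows that $r=\sqrt k\theta\sim2t\sigma s/n$ and that (2.2) holds. Finally,
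$$\frac{2L\operatorname{tr}\Gamma_\kappa}{(n\lambda)^2}\sim\frac{kL}s+\frac{kL}{st^2}=1,$$
so Theorem 1 applies. ∎

## 4 Proofs of Theorem 1 and Theorem 2(a)

The substitution
$$(y,A,\beta,\Lambda)\mapsto(y/\sigma,\ A\sqrt\rho/\sigma,\ \beta/\sqrt\rho,\ \Lambda\sqrt\rho/\sigma^2)$$
reduces every statement to $\sigma=\rho=1$, which we assume from now on. For Theorem 1 we use $\rho=\sigma^2/\kappa$, so that $\kappa=1$. Write $F=F_1$ and $s=\operatorname{tr}F=\mathcal D(1)$, and note that $F\preceq H$ and $F\preceq I$. Throughout this section, $s\asymp kL$ and $\ell^2\asymp kL$.

### 4.1 Auxiliary Lemmas

We use the Hanson–Wright inequality [24] in the following form. A quadratic form with matrix $M$ in independent centered sub-Gaussian variables is within $C(\|M\|_F\sqrt h+\|M\|_{\rm op}h)$ of its mean with probability at least $1-2e^{-h}$. Let $j(w)=|\operatorname{supp}(w)\setminus S|$.

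**Lemma 1.** Let $M$ be deterministic, let $q\ge0$ be an integer, and put $h=k+qL$. W.h.p., for all $w,w'$ in the unit ball with $j(w),j(w')\le q$,
$$|w^\top Z^\top MZw'-w^\top w'\operatorname{tr}M|+|\xi^\top MZw|+|\xi^\top M\xi-\operatorname{tr}M|\le C(\|M\|_F\sqrt h+\|M\|_{\rm op}h).$$
If $\|B\|_{\rm op}=O(1)$, the same holds with $Bw,Bw'$ in place of $w,w'$ on the left.

*Proof.* For fixed $w,w'$, apply Hanson–Wright to the entries of $(Z,\xi)$, with coefficient matrices $ww'^\top\otimes M$, $w^\top\otimes M$ and $M$. The number of possible supports outside $S$ is at most $(ed/q)^q\le e^{qL+k}$. For each support, the unit ball has a $1/4$-net of size $9^{k+q}$. A union bound over $e^{Ch}$ pairs and bilinearity finish the proof. ∎

In particular, suppose that $\|M\|_{\rm op}=O(1)$ and $\|M\|_F^2=O(kL)$. The bound is then $O(kL)$ for $q=O(k)$, and $o(kL)$ for $q=o(k)$.

Call a deterministic sequence $\mathbf e\in\mathbb R^n$ *flat* if $\|\mathbf e\|_2\le1+o(1)$ and $\sqrt L\|\mathbf e\|_\infty\to0$. The next two lemmas show that the inactive columns produce the vector $\alpha\mathbf e$ at $\ell^1$ cost $\alpha/\sqrt{2L}$, and no more cheaply.

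**Lemma 2.** If $\mathbf e$ is flat, then uniformly in $\delta\in\mathbb R^d$,
$$\sum_{j\notin S}(|Z_j^\top\mathbf e|-\sqrt{2L})_+|\delta_j|\le o_{\mathbb P}(\sqrt{kL})\|\delta\|_\sharp.$$

**Lemma 3.** If $\mathbf e$ is flat and $0<\alpha=O(\sqrt{kL})$, there is a random $w$ supported on $S^c$ such that $\|w\|_2=o_{\mathbb P}(1)$ and
$$\|w\|_1\le\frac\alpha{\sqrt{2L}}+o_{\mathbb P}(\sqrt k),\qquad \|A(Zw-\alpha\mathbf e)\|_2+|\mathbf e^\top(Zw-\alpha\mathbf e)|=o_{\mathbb P}(\sqrt{kL}).$$

The last lemma is a restricted isometry estimate that improves on the nearly active columns.

**Lemma 4.** Let $\mathbf e$ be flat. Let $\Pi$ be a deterministic orthogonal projection whose kernel contains $F^{1/2}\mathbf e$ and has dimension at most $k+1$. Fix $\eta\in(0,1/2]$, and put
$$t=(1-\eta)\sqrt{2L},\qquad T=\{j\notin S:|Z_j^\top\mathbf e|>t\},\qquad \chi_j=\operatorname{sign}(Z_j^\top\mathbf e)\mathbf 1_{j\in T}.$$
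W.h.p., every $\delta$ supported on $S^c$ satisfies
$$\|\delta\|_2+\frac{\|F^{1/2}(Z\delta-t(\chi^\top\delta)\mathbf e)\|_2}{\sqrt s}\le C\Big(\frac{\|\Pi F^{1/2}Z\delta\|_2}{\sqrt s}+\frac{\sqrt\eta\|\delta\|_1+\|\delta_{T^c}\|_1}{\sqrt k}\Big),$$
where $C$ does not depend on $\eta$.

Lemmas 2–4 are proved in Appendices A–C.

### 4.2 The Witness

Fix $\kappa\ge1$, and suppose that $\operatorname{tr}\Gamma_\kappa/\ell^2\to\phi_0^2$ with $\phi_0\in[0,1]$. Put $\phi=\max(\phi_0,1/2)$ and
$$x=\beta^\star-\beta^{\rm det},\qquad \zeta=(H+\kappa I)^{-1}A^\top(\xi+AZx),\qquad v=\kappa\zeta.$$
The vector $x$ is supported on $S$, has $\|x\|_2=O(1)$, and satisfies $x/\theta\in\partial\|\beta^{\rm det}\|_1$. The vector $v$ has covariance $\Gamma_\kappa\preceq CF$ and is independent of $Z_{S^c}$. Since $\Lambda/\theta=\kappa\operatorname{tr}F_\kappa$, Lemma 1 with $q=0$ gives
$$\|v\|_2^2=\operatorname{tr}\Gamma_\kappa+o_{\mathbb P}(kL),\qquad \|(Z^\top v)_S-\Lambda x/\theta\|_2=o_{\mathbb P}(kL).\tag{4.1}$$

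Each $v_i$ has sub-Gaussian norm at most $C\sqrt{F_{ii}}$. For large $u$, therefore,
$$\mathbb P(\|v\|_\infty>u)\le2\sum_ie^{-cu^2/F_{ii}}\le Cse^{-cu^2}.$$
Assumption 1 gives $\log s=o(k)$, so $\|v\|_\infty=o_{\mathbb P}(\sqrt k)$. Thus $\mathbf e=v/(\phi\ell)$ is flat w.h.p., and Lemmas 2–4 apply conditionally on $(\xi,Z_S)$. In Lemma 4 we let the kernel of $\Pi$ be spanned by $F^{1/2}\zeta$ and the columns of $F^{1/2}Z_S$. Then for every $\delta$,
$$\|\Pi F^{1/2}Z\delta_{S^c}\|_2\le\|A(Z\delta-\zeta)\|_2.\tag{4.2}$$

By construction, $A^\top(\xi+AZx-A\zeta)=v$. Expanding the square shows that $n$ times the lasso objective at $\beta^{\rm det}+\delta$ equals, up to an additive constant,
$$\mathcal G(\delta)=\tfrac12\|A(Z\delta-\zeta)\|_2^2+\big[\Lambda\|\beta^{\rm det}+\delta_S\|_1-\Lambda\|\beta^{\rm det}\|_1-v^\top Z\delta_S\big]+\Lambda\|\delta_{S^c}\|_1-v^\top Z\delta_{S^c}.$$
The bracket is at least $-o_{\mathbb P}(kL)\|\delta\|_2$, by (4.1) and the subgradient inequality.

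Take $w$ from Lemma 3 with $\alpha=\phi\ell/\kappa$, so that $\alpha\mathbf e=\zeta$. Then
$$\mathcal G(w)\le(\phi-\phi_0^2)\ell^2/\kappa+o_{\mathbb P}(kL)\le(1-\phi)\ell^2/\kappa+o_{\mathbb P}(kL).$$
The convex set $\mathcal K=\{\delta:\mathcal G(\delta)\le\mathcal G(w)\}$ contains $w$ and every $\hat\beta-\beta^{\rm det}$. For fixed $R$, let $\mathcal K_R=\{\delta\in\mathcal K:\|\delta\|_\sharp\le R\}$. Uniformly on $\mathcal K_R$,
$$\tfrac12\|A(Z\delta-\zeta)\|_2^2+\Lambda\|\delta_{S^c}\|_1-v^\top Z\delta_{S^c}\le(1-\phi)\ell^2/\kappa+o_{\mathbb P}(kL).\tag{4.3}$$

We take $R>1+\sup_n2\ell/\sqrt{2kL}$, so that $w\in\mathcal K_R$ w.h.p. If every point of $\mathcal K_R$ has $\|\delta\|_\sharp<R$, then $\mathcal K=\mathcal K_R$ by convexity.

### 4.3 Proof of Theorem 1

Here $\kappa=\phi=1$. Fix a small $\eta$, and use the notation of Lemma 4.

The term $\Lambda|\delta_j|-\delta_jZ_j^\top v$ is at least $\eta\Lambda|\delta_j|$ if $j\in S^c\setminus T$. It is at least $\Lambda|\delta_j|$ if $\chi_j\delta_j<0$. By Lemma 2, the remaining terms with $j\notin S$ sum to at least $-o_{\mathbb P}(kL)$. Hence (4.3) gives, uniformly on $\mathcal K_R$,
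$$\|A(Z\delta-\zeta)\|_2=o_{\mathbb P}(\sqrt s),\qquad \|\delta_{S^c\setminus T}\|_1\le\|\delta_{S^c}\|_1-\chi^\top\delta=o_{\mathbb P}(\sqrt k).\tag{4.4}$$
Put $m=t\chi^\top\delta/\ell-1$, so that
$$Z\delta-\zeta=(Z\delta_S+m\zeta)+(Z\delta_{S^c}-t(\chi^\top\delta)\mathbf e).$$
Lemma 4, together with (4.2) and (4.4), now gives
$$\|\delta_{S^c}\|_2+s^{-1/2}\|F^{1/2}(Z\delta_S+m\zeta)\|_2\le CR\sqrt\eta+o_{\mathbb P}(1).\tag{4.5}$$

We next separate $\delta_S$ from $m$. Let $f_i=a_i/(1+a_i)$. For fixed $b$ supported on $S$ and fixed $m\in\mathbb R$, the expectation of $\|F^{1/2}(Zb+m\zeta)\|_2^2$ is
$$E=\sum_if_i\big[\|b+mf_ix\|_2^2+m^2f_i(1-f_i)\big].$$
The $i$th bracket is at least $(1-f_i)\|b\|_2^2/(2+2r^2)$. Thus $E\ge cs\|b\|_2^2$ by (2.2). The triangle inequality also gives $|m|\sqrt{\operatorname{tr}F\Gamma_1}\le\sqrt E+\sqrt s\|b\|_2$. Therefore
$$E\ge cs(\|b\|_2^2+m^2).$$
By Lemma 1, the random quadratic form differs from $E$ by $o_{\mathbb P}(s)(\|b\|_2^2+m^2)$, uniformly in $(b,m)$. So (4.5) implies
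$$\|\delta\|_2+|m|\le CR\sqrt\eta+o_{\mathbb P}(1).$$

By (4.4), $\|\delta_{S^c}\|_1=(1+m)\ell/t+o_{\mathbb P}(\sqrt k)$. For small $\eta$, it follows that w.h.p. $\|\delta\|_\sharp\le1+2\ell/\sqrt{2kL}<R$ on $\mathcal K_R$. Hence $\mathcal K=\mathcal K_R$. Since $\eta$ is arbitrary, $\hat\delta=\hat\beta-\beta^{\rm det}$ satisfies $\|\hat\delta\|_2=o_{\mathbb P}(1)$. This is the first claim, because $\sqrt k\theta\asymp1$.

Finally, (2.2) and (4.4) give $\|F^{1/2}Z\hat\delta\|_2^2\ge cs$ w.h.p. On the event $\|\hat\beta\|_0\le Ck$, Lemma 1 bounds the same quantity by $o_{\mathbb P}(s)$. That event therefore has vanishing probability for every $C$. ∎

### 4.4 Proof of Theorem 2(a)

Now $\Lambda=s/\sqrt k$ and $\ell^2\sim\gamma s$. For $\kappa\ge1$ we have $\kappa\operatorname{tr}F_\kappa\ge s$, so $r\le1$. In particular, $\operatorname{tr}\Gamma_1\le s$.

Fix a large $\kappa_0$. It suffices to show that w.h.p. $\|\hat\beta-\beta^\star\|_2\le1+C/\sqrt{\kappa_0}$, with $C$ independent of $\kappa_0$. Since $\operatorname{tr}\Gamma_\kappa$ is continuous in $\kappa$, every subsequence has a further subsequence on which one of the following cases holds.

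*Case 1: $\operatorname{tr}\Gamma_\kappa\sim\ell^2$ for some $\kappa=\kappa_n\in[1,\kappa_0]$.* We verify (2.2).

The eigenvalues $g_i$ of $\Gamma_\kappa$ satisfy $g_i\le a_i(1+a_i)$. Hence
$$g_i\le(1-f_i)^2g_i+2f_ig_i\le f_i+2f_ig_i.$$
Summing gives $2\operatorname{tr}F\Gamma_\kappa\ge(\gamma-1-o(1))s$.

Next suppose that $\operatorname{tr}F(I-F)=o(s)$ along a subsequence. Then $\operatorname{tr}F_\kappa\sim s$, and
$$\operatorname{tr}\Gamma_\kappa\le\kappa^2k\theta^2\operatorname{tr}F_\kappa+o(s)=s^2/\operatorname{tr}F_\kappa+o(s)\sim s.$$
This contradicts $\gamma>1$.

The matrices $F_\kappa$ and $I-F_\kappa$ are comparable to $F$ and $I-F$, so (2.2) holds. Theorem 1 gives $\|\hat\beta-\beta^\star\|_2\le1+o_{\mathbb P}(1)$.

*Case 2: $\operatorname{tr}\Gamma_{\kappa_0}/\ell^2\to\phi_0^2<1$.* Use Section 4.2 with $\kappa=\kappa_0$. Lemma 2 and (4.3) give, on $\mathcal K_R$,
$$\tfrac12\|A(Z\delta-\zeta)\|_2^2+(1-\phi)\Lambda\|\delta_{S^c}\|_1\le(1-\phi)\ell^2/\kappa_0+o_{\mathbb P}(kL).$$
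Thus w.h.p., with $C$ independent of $\kappa_0$ and $R$,
$$\|A(Z\delta-\zeta)\|_2+\|\zeta\|_2+\sqrt L\|\delta_{S^c}\|_1\le C\sqrt{s/\kappa_0}.$$
Lemma 4 with $\eta=1/2$ and (4.2) give
$$\|\delta_{S^c}\|_2+s^{-1/2}\|F^{1/2}Z\delta_{S^c}\|_2\le C/\sqrt{\kappa_0}.$$
It follows that $\|F^{1/2}Z\delta_S\|_2\le C\sqrt{s/\kappa_0}$, and Lemma 1 gives $\|\delta_S\|_2\le C/\sqrt{\kappa_0}$. Hence $\|\delta\|_\sharp\le C/\sqrt{\kappa_0}<R$, so $\mathcal K=\mathcal K_R$. The required bound follows from $r\le1$. ∎

## 5 Proof of Theorem 2(b)

We use the convex Gaussian min–max theorem [23]. Let $G,g,h$ have independent standard normal entries. Let $\psi$ be continuous and convex–concave on a product of compact convex sets, and put
$$\Phi=\min_w\max_v\{v^\top Gw+\psi(w,v)\},\qquad \varphi=\min_w\max_v\{\|w\|_2g^\top v-\|v\|_2h^\top w+\psi(w,v)\}.$$
Then for every real $z$,
$$\mathbb P(\Phi<z)\le2\mathbb P(\varphi\le z),\qquad \mathbb P(\Phi>z)\le2\mathbb P(\varphi\ge z).\tag{5.1}$$

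By symmetry, assume that $\beta^\star$ is positive on $S$. For $\|w\|_2\le1$, we have $\|\beta^\star+w\|_1-\|\beta^\star\|_1=f(w)$, where $f(w)=\sum_{j\in S}w_j+\|w_{S^c}\|_1$ is sublinear. For $R\le1$, define
$$\begin{aligned}
\Phi_R&=\min_{\|w\|_2\le R}\{\tfrac12\|\xi-AZw\|_2^2+\Lambda f(w)\},\\
\Psi(r,p)&=\max_u\{u^\top(\xi+rAg)-p\|A^\top u\|_2-\tfrac12\|u\|_2^2\},\\
\varphi_R(q)&=\min_{\|w\|_2\le R}\{\Psi(\|w\|_2,h^\top w-q)+\Lambda f(w)\}.
\end{aligned}$$
Conditionally on $\xi$, (5.1) compares $\Phi_R$ with $\varphi_R(0)$. To see this, use the variable $v=A^\top u$, restrict it to a ball, and let the radius tend to infinity.

Fix a small $\eta>0$. We show that $\Phi_1<\Phi_{1-\eta}$ w.h.p., which excludes any lasso solution within distance $1-\eta$ of $\beta^\star$. Since $\Lambda$ is arbitrary, we measure fluctuations by shifts in $q$ rather than in the objective value.

*Step 1: two high-probability events.* Choose $\epsilon\in(0,1/3)$ with $\sqrt s\le(1-3\epsilon)\sqrt{2kL}$ for large $n$, and let $Q=\lceil4/\epsilon\rceil$. Define a vector $b$ as follows:

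- On $S$, set $b_j=-(1-\epsilon/4)/\sqrt k$.
- On the $Qk$ indices outside $S$ with the largest $h_j$, set $b_j=(1-\epsilon/2)/(Q\sqrt k)$.
- Elsewhere, set $b_j=0$.

The $Qk$th largest of these $h_j$ is $(1+o_{\mathbb P}(1))\sqrt{2L}$. So w.h.p.
$$\|b\|_2\le1,\qquad f(b)=-\epsilon\sqrt k/4,\qquad h^\top b\ge(1-\epsilon)\sqrt{2kL}.$$

For each integer $|p|\le d$, choose a maximizer $u_p$ for $\Psi(1,p)$ as a measurable function of $\xi+Ag$. Given $\xi+Ag$, the vector $g$ is Gaussian with covariance at most $I$. Its conditional mean has law $\mathcal N(0,F)$, and hence norm at most $\sqrt s+O_{\mathbb P}(1)$. Since $\log d=o(kL)$, a union bound shows that w.h.p.
$$u_p^\top Ag\le\Theta\|A^\top u_p\|_2\quad\text{for all such }p,\qquad \Theta=(1-2\epsilon)\sqrt{2kL}.$$

*Step 2: improving every point of the smaller ball.* Put $q=\eta\epsilon\sqrt{2kL}-1$, which tends to infinity. Given $w$ with $r=\|w\|_2\le1-\eta$, choose $a\ge1-r$ such that $w'=w+ab$ has norm one. Let $p=\lfloor h^\top w'-q\rfloor$. W.h.p., uniformly in $w$, we have $|p|\le d$ and $p\ge h^\top w+a\Theta$. Testing with $u_p$ gives
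$$\Psi(r,h^\top w)\ge\Psi(1,p)-(1-r)u_p^\top Ag+a\Theta\|A^\top u_p\|_2\ge\Psi(1,p)\ge\Psi(1,h^\top w'-q).$$
Also, $f(w')\le f(w)-\eta\epsilon\sqrt k/4$. With $\Delta=\Lambda\eta\epsilon\sqrt k/4$, we conclude that w.h.p.
$$\varphi_1(q)\le\varphi_{1-\eta}(0)-\Delta.\tag{5.2}$$

*Step 3: comparison.* Let $z(\xi)$ be a conditional $\eta$-quantile of $\varphi_{1-\eta}(0)$. By (5.1),
$$\mathbb P(\Phi_{1-\eta}<z-\Delta/3\mid\xi)\le2\eta.$$
By (5.2), outside a set of $\xi$ of vanishing probability, the event $\{\varphi_1(q)\le z-\Delta\}$ has conditional probability at least $\eta/2$.

On the Euclidean $q/2$-neighborhood of that event in the $(g,h)$ space, we have $\varphi_1(0)\le z-\Delta$. Indeed, such a perturbation changes the objective defining $\Psi$ by at most $q\|A^\top u\|_2$. By Gaussian isoperimetry, this neighborhood has probability $1-o(1)$. The second inequality in (5.1) then gives $\Phi_1\le z-2\Delta/3$ w.h.p.

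Thus $\mathbb P(\Phi_1<\Phi_{1-\eta})\ge1-2\eta-o(1)$. Step 3 works equally with any smaller fixed quantile level, so this probability tends to one. ∎

## 6 Proof of Theorem 3

### 6.1 Auxiliary Lemmas

In this subsection, assume that $\|H\|_{\rm op}\le M$ for a fixed $M$, and that $\operatorname{tr}H=O(kL)$. Define
$$\mathcal C(r)=\tfrac12\log\det(I+rH),\qquad \mathcal L(u,r)=\tfrac12u^\top(I+rAA^\top)^{-1}u+\mathcal C(r).$$
The function $\mathcal C$ is increasing and concave, with $\mathcal C(0)=0$. Up to the factor $(2\pi)^{-n/2}$, the function $e^{-\mathcal L(\cdot,r)}$ is the density of $\mathcal N(0,I+rAA^\top)$.

By Lemma 1, w.h.p. and for all $w$ with $j(w)\le k$,
$$\|AZw\|_2^2\le CkL\|w\|_2^2,\qquad |\xi^\top AZw|\le CkL\|w\|_2,\qquad \|A^\top\xi\|_2^2\le CkL.\tag{6.1}$$
We also have
$$(I+rAA^\top)^{-1}=I-rA(I+rH)^{-1}A^\top.\tag{6.2}$$
Consequently, for $\varsigma\in\{0,1\}$, the function $\mathcal L(\varsigma\xi-AZw,r)$ is $CkL$-Lipschitz on bounded sets of $(w,r)$, for each such support.

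**Lemma 5.** Fix $R$ and a sequence $q=o(k)$. Let $u=\varsigma\xi-AZw$, and let $Z'$ be an independent copy of $Z$. The following estimates hold uniformly over $\varsigma\in\{0,1\}$, over $r,\|w\|_2^2,\|w'\|_2^2\in[0,R]$, and subject to $j(w)\le q$ and $\|w'\|_\infty\le k^{-1/4}$:
$$\mathcal L(u,r)=\tfrac\varsigma2\|\xi\|_2^2+\mathcal C(r)+(\|w\|_2^2-\varsigma r)\mathcal C'(r)+o_{\mathbb P}(kL),\tag{6.3}$$
$$-\log\mathbb E_{Z'}e^{-\mathcal L(u-AZ'w',r)}\ge\mathcal L(u,r+\|w'\|_2^2)-o_{\mathbb P}(kL).\tag{6.4}$$

The proof is in Appendix D. For Gaussian $Z'$, (6.4) is an exact convolution identity. By concavity, (6.3) implies
$$\mathcal L(\xi-AZw,r)\ge\tfrac12\|\xi\|_2^2+\mathcal C(\|w\|_2^2)-o_{\mathbb P}(kL)\qquad\text{when }j(w)\le q.\tag{6.5}$$

**Lemma 6.** Fix $R$. Uniformly over $r\in[0,1]$, $\|w\|_2^2\le R$ and $j(w)\le k$,
$$\mathcal L(\xi-AZw,r)\ge\tfrac12\|\xi\|_2^2+\mathcal C(\|w_S\|_2^2)-j(w)L-o_{\mathbb P}(kL),\tag{6.6}$$
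$$\tfrac12\|AZw\|_2^2\ge\mathcal C(\|w\|_2^2)-j(w)L-o_{\mathbb P}(kL).\tag{6.7}$$

*Proof.* Round $w$ toward zero to the lattice $\eta k^{-1/2}\mathbb Z^d$, and round $r$ to a grid of mesh $\eta$. By the Lipschitz bound, it suffices to treat these points for each fixed $\eta$. There are at most $e^{jL+O(k)}$ of them with $j(w)=j$.

Write $w=w^1+w^2$, where $w^2$ contains the entries outside $S$ of magnitude at most $k^{-1/4}$. Then $j(w^1)\le R\sqrt k$, and $Zw^2$ is independent of $u=\varsigma\xi-AZw^1$. By Markov's inequality, with probability at least $1-e^{-jL-k\sqrt L}$,
$$\mathcal L(u-AZw^2,r)\ge-\log\mathbb E\big[e^{-\mathcal L(u-AZw^2,r)}\mid u\big]-jL-k\sqrt L.$$
A union bound makes this simultaneous over the grid.

Now apply (6.4). For $\varsigma=1$, (6.5) gives (6.6), since $\|w^1\|_2\ge\|w_S\|_2$. For $\varsigma=r=0$, use (6.3) and
$$\mathcal C(\|w^2\|_2^2)+\|w^1\|_2^2\,\mathcal C'(\|w^2\|_2^2)\ge\mathcal C(\|w\|_2^2).$$
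This gives (6.7). ∎

### 6.2 Proof of Theorem 3(a)

Discard the components of the data along the left singular vectors of $A$ with $a_i>M$. By Assumption 3, we can fix $M$ and $\epsilon>0$ so that the remaining matrix has $\mathcal C(1)\ge(1+2\epsilon)kL$. It also has $\operatorname{tr}H=O(kL)$, so Section 6.1 applies.

The estimator treats the part of the signal that it does not encode as additional noise:
$$(\tilde\beta,\tilde r)\in\arg\min_{\|\beta\|_0\le k,\ 0\le r\le1}\big\{\mathcal L(y-X\beta,r)+(1+\epsilon)L\|\beta\|_0\big\}.$$
Let $V$ be the minimum value minus $\frac12\|\xi\|_2^2$, and let $\tilde w=\tilde\beta-\beta^\star$. The candidate $(\beta^\star,0)$ shows that $V\le(1+\epsilon)kL$.

First, $\tilde w$ is bounded. Applying (6.7) to unit vectors gives, w.h.p., $\frac12\|AZw\|_2^2\ge\epsilon kL\|w\|_2^2$ whenever $j(w)\le k$. By (6.1) and (6.2),
$$V\ge\frac{\epsilon kL}{1+M}\|\tilde w\|_2^2-CkL(1+\|\tilde w\|_2).$$
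Hence $\|\tilde w\|_2\le C$ w.h.p.

Second, there are few false positives. Let $T=S\cap\operatorname{supp}\tilde\beta$ and $r_0=\|\beta^\star_{S\setminus T}\|_2^2\le\|\tilde w_S\|_2^2$. By (6.6),
$$V\ge\mathcal C(r_0)+(1+\epsilon)|T|L+\epsilon j(\tilde w)L-o_{\mathbb P}(kL).$$
In particular, $\mathcal C(r_0)<\mathcal C(1)$ w.h.p., so $(\beta_T^\star,r_0)$ is admissible. Evaluating this candidate with (6.3) gives
$$V\le\mathcal C(r_0)+(1+\epsilon)|T|L+o_{\mathbb P}(kL).$$
Thus $j(\tilde w)=o_{\mathbb P}(k)$.

Now (6.5) applies to $\tilde w$, and w.h.p. $\mathcal C(\|\tilde w\|_2^2)\le V+o_{\mathbb P}(kL)<\mathcal C(1)$. Therefore $\|\tilde w\|_2<1$. ∎

### 6.3 Proof of Theorem 3(b)

Suppose that $\mathcal I(1)\le2(1-\epsilon)kL$, and fix $\eta>0$. For a $k$-set $U$, let $\beta^U=\mathbf 1_U/\sqrt k$, and let $p_U$ be the density of $\mathcal N(X\beta^U,I)$. Let $p_0$ be the density of $\mathcal N(0,I+AA^\top)$. Write $\mathbb E_U$ for the uniform average over $U$.

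Given $X$, the vector $y$ has density $\mathbb E_Up_U$. Hence
$$\mathbb P\big(\mathbb E_Up_U(y)/p_0(y)\le1/k\big)\le1/k.\tag{6.8}$$

Condition on $S$. Factor $p_U/p_0$ over the left singular directions with $a_i>M$ and those with $a_i\le M$, where $M\ge2$.

For the first factor, drop the nonnegative quadratic term in $-\log p_U$. The quadratic term in $-\log p_0$ has mean equal to half the number of these directions, and it concentrates by Hanson–Wright. Uniformly in $U$, the logarithm of this factor is therefore at most
$$\sum_{a_i>M}\log(1+a_i)+o_{\mathbb P}(kL).$$
By Assumption 3, we can fix $M$ so that this is at most $\epsilon\eta kL/2$ w.h.p.

For the second factor, use Section 6.1 for the truncated matrix. Suppose that $|U\cap S|=\alpha k$. Apply (6.4) with $w=-\mathbf 1_{S\setminus U}/\sqrt k$, $w'=\mathbf 1_{U\setminus S}/\sqrt k$ and $r=0$. Then apply (6.3) to the result and to the denominator. Given $(\xi,Z_S)$, the second factor has expectation at most
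$$\exp\{\mathcal C(1)-\mathcal C(1-\alpha)+o_{\mathbb P}(kL)\}\le\exp\{\alpha(1-\epsilon)kL+o_{\mathbb P}(kL)\}.$$
The inequality uses $\mathcal C(1-\alpha)\ge(1-\alpha)\mathcal C(1)$.

There are at most $2^k$ possible intersections $U\cap S$. Each intersection of size $\alpha k$ has prior probability at most $e^{-\alpha kL}$. By Markov's inequality, w.h.p.
$$\mathbb E_U\big[\mathbf 1_{|U\cap S|\ge\eta k}\,p_U(y)/p_0(y)\big]\le e^{-\epsilon\eta kL/4}.$$

Together with (6.8), this shows that a posterior draw overlaps $S$ in $o_{\mathbb P}(k)$ indices. The posterior mean $\bar\beta$ therefore satisfies $\mathbb E\|\bar\beta\|_2^2=\mathbb E\,\bar\beta^\top\beta^\star\to0$.

Projecting an estimator onto the nonnegative part of the unit ball can only reduce its error. After this projection,
$$0\le\tilde\beta^\top\beta^\star,\qquad \mathbb E\,\tilde\beta^\top\beta^\star\le\mathbb E\|\bar\beta\|_2\to0.$$
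Thus $\|\tilde\beta-\beta^\star\|_2^2\ge1-2\tilde\beta^\top\beta^\star=1-o_{\mathbb P}(1)$. ∎

## 7 Conclusion

In the sparse regime, row dependence affects the lasso through a resolvent trace and the minimax error through a log-determinant. The two agree to first order under weak dependence with $kL=o(n)$. For integrated covariates they differ, and the lasso loses an explicit constant factor.

Three questions remain open: the exact constants for general $B$, the converse over all tunings for non-Gaussian $Z$, and whether a polynomial-time estimator can improve on the lasso.

## Appendix A. Proof of Lemma 2

We first record some facts about exponential tilting. Let $\psi(x)=\log\mathbb Ee^{xZ_{11}}$. Near zero,
$$\psi(x)=x^2/2+O(|x|^3),\qquad \psi'(x)=x+O(x^2),\qquad \psi''(x)=1+O(|x|).$$
For $\vartheta\in\mathbb R^n$ with $\|\vartheta\|_\infty\to0$, tilt the law of a column by the density
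$$p_\vartheta(z)=\exp\Big\{\vartheta^\top z-\sum_i\psi(\vartheta_i)\Big\}.$$
The tilted entries are independent and uniformly sub-Gaussian. They have means $\psi'(\vartheta_i)=(1+o(1))\vartheta_i$ and variances $1+o(1)$. Moreover, $\sum_i\psi(\vartheta_i)=(1+o(1))\|\vartheta\|_2^2/2$.

Now fix $\eta>0$ and put $t=(1+\eta)\sqrt{2L}$. Flatness and the bound $(x-t)_+^2\le2t^{-2}e^{t(x-t)}$ give, for large $n$,
$$\mathbb E\sum_j(|Z_j^\top\mathbf e|-t)_+^2\le4dt^{-2}e^{-(1-o(1))t^2/2}\le k.$$
The sum in the lemma is therefore at most $\eta\sqrt{2L}\|\delta\|_1+O_{\mathbb P}(\sqrt k)\|\delta\|_2$. Since $\eta$ is arbitrary, the lemma follows. ∎

## Appendix B. Proof of Lemma 3

Reserve a set $J\subset S^c$ of size $\lceil C_0s\rceil$, where $C_0$ is a large constant, and let $N=S^c\setminus J$. Since $kL=o(d)$, we have $|N|\ge d/2$ eventually.

Fix $\eta\in(0,1/2)$ and put $t=(1-\eta)\sqrt{2L}$. By flatness, we can choose $\vartheta$ with $\psi'(\vartheta_i)=t\mathbf e_i$ exactly. Under the tilted law $\mathbb Q$, the variable $\log p_\vartheta$ has mean at most $((1-\eta)^2+o(1))L$. Its centered sub-Gaussian norm is $O(\sqrt L)$. Hence
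$$\mathbb Q(p_\vartheta>e^{(1-\eta)L})\le2e^{-c\eta^2L}.$$
For $j\in N$, set
$$W_j=p_\vartheta(Z_j)\mathbf 1\{p_\vartheta(Z_j)\le e^{(1-\eta)L}\},\qquad w^1_j=\frac{\alpha W_j}{t|N|},$$
and let $w^1$ vanish elsewhere. Since $\mathbb EW_j\le1$ and $\mathbb EW_j^2\le e^{(1-\eta)L}$,
$$\|w^1\|_1\le(1+o_{\mathbb P}(1))\alpha/t,\qquad \mathbb E\|w^1\|_2^2\le Ce^{-\eta L}.$$

Let $z=\alpha\mathbf e-Zw^1$. A tilted column has mean $t\mathbf e$ and second-moment matrix at most $CL\,I$. Therefore
$$\|\mathbb Ez\|_2\le C\alpha e^{-c\eta^2L}=o(\sqrt k),\qquad \operatorname{Cov}(z)\preceq\frac{C\alpha^2Le^{(1-\eta)L}}{t^2|N|}I\preceq CLe^{-\eta L}I.$$
It follows that $\|F^{1/2}z\|_2+|\mathbf e^\top z|=o_{\mathbb P}(\sqrt k)$.

Since $A$ may be arbitrarily large, we cancel the residual exactly in its large singular directions. Let $P$ project onto the eigenvectors of $H$ with eigenvalue above one. Then $P\preceq2F$ and $H(I-P)\preceq2F$. In particular, $\operatorname{rank}P\le2s$.

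The columns of $PZ_J$ are independent, isotropic and sub-Gaussian in the range of $P$. For large $C_0$, Hanson–Wright and a net of that range give, w.h.p.,
$$PZ_JZ_J^\top P\succeq\tfrac12|J|P.$$
So there is a vector $w^2$ supported on $J$ with $PZw^2=Pz$ and
$$\|w^2\|_2\le C\|Pz\|_2/\sqrt s=o_{\mathbb P}(L^{-1/2}),\qquad \|w^2\|_1=o_{\mathbb P}(\sqrt k).$$
A net of $\mathbb R^J$ similarly gives $\|F^{1/2}Z_J\|_{\rm op}=O_{\mathbb P}(\sqrt s)$, and clearly $\|Z_J^\top\mathbf e\|_2=O_{\mathbb P}(\sqrt s)$.

For $w=w^1+w^2$, the vector $A(Zw-\alpha\mathbf e)=A(I-P)(Zw^2-z)$ therefore has norm $o_{\mathbb P}(\sqrt k)$. The same bound holds for $\mathbf e^\top(Zw-\alpha\mathbf e)$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

## Appendix C. Proof of Lemma 4

Let $q=\lfloor c_1k/\eta\rfloor$ and $q'=\lfloor c_1k\rfloor$, where $c_1$ is a small constant independent of $\eta$. Fix disjoint sets $J,J'\subset S^c$ with $|J|\le q$ and $|J'|\le q'$, and fix signs $(\varsigma_j)_{j\in J}$.

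Let $Y$ have columns $Z_j-\varsigma_jt\mathbf e$ for $j\in J$ and $Z_j$ for $j\in J'$. Call $Y$ *bad* if $F^{1/2}Y$ or $\Pi F^{1/2}Y$ has a singular value outside $[\sqrt s/2,2\sqrt s]$.

Let $\mathbb Q$ tilt each column $j\in J$ by $\varsigma_jt\mathbf e$. By Appendix A,
$$\|\mathbb E_{\mathbb Q}Y\|_F=o(\sqrt{qL})=o(\sqrt s).$$
Both $F^{1/2}$ and $\Pi F^{1/2}$ are contractions with squared Frobenius norm $s-O(k)$. Hanson–Wright and a net therefore give $\mathbb Q(Y\text{ is bad})\le4\cdot9^{q+q'}e^{-cs}$.

On the event that $\chi_j=\varsigma_j$ for all $j\in J$,
$$d\mathbb P/d\mathbb Q\le e^{-(1-o(1))|J|t^2/2}\le e^{-(1-2\eta)|J|L}.$$
We now sum over $J$, $J'$ and the signs. The probability that some $Y$ is bad and has signs agreeing with $\chi$ is at most
$$4\cdot9^{q+q'}e^{-cs}e^{q'L+k}\sum_{j\le q}\frac{(2ke^{2\eta L})^j}{j!}\le\exp\{-cs+3c_1kL+O(k/\eta)\}.$$
This tends to zero when $c_1$ is small.

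Work on the complementary event, and let $\tilde Z=Z-t\mathbf e\chi^\top$. Sort $\delta_T$ by magnitude into blocks of size $q$, and sort $\delta_{T^c}$ into blocks of size $q'$. Let $\delta^0$ be the sum of the two leading blocks. The $\ell^2$ norms of all remaining blocks sum to at most
$$\Delta=\|\delta_T\|_1/\sqrt q+\|\delta_{T^c}\|_1/\sqrt{q'}.$$
Since $\Pi F^{1/2}\tilde Z=\Pi F^{1/2}Z$,
$$\tfrac12\sqrt s\|\delta^0\|_2\le\|\Pi F^{1/2}Z\delta\|_2+2\sqrt s\,\Delta.$$
Finally, $\|\delta\|_2\le\|\delta^0\|_2+\Delta$ and $\|F^{1/2}\tilde Z\delta\|_2\le2\sqrt s(\|\delta^0\|_2+\Delta)$. These bounds prove the lemma. ∎

## Appendix D. Proof of Lemma 5

For fixed $r$, expand $\mathcal L(u,r)-\frac\varsigma2\|\xi\|_2^2$ using (6.2). All three coefficient matrices have bounded operator norm and squared Frobenius norm $O(kL)$. Lemma 1 then gives (6.3). A grid and the Lipschitz bound make it uniform in $r$. We turn to (6.4).

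*Step 1: large coordinates.* Define the convex, $1$-Lipschitz function
$$N(x)=\Big(\sum_i(|x_i|-k^{1/16})_+^2\Big)^{1/2}.$$
Suppose that $G\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq CH$. Then $\mathbb EN(G)^2\le k^{-1/8}\sum_i\mathbb EG_i^4=o(kL)$. Gaussian concentration gives
$$\mathbb P(N(G)>\mathbb EN(G)+x)\le e^{-x^2/(2\|\Sigma\|_{\rm op})}.$$
It follows that
$$\log\mathbb Ee^{aN(G)^2}=o(kL)\qquad\text{whenever }0\le a=O(1)\text{ and }2a\|\Sigma\|_{\rm op}\le1-c.\tag{D.1}$$

Put $r'=\|w'\|_2^2$ and $\nu=(I+(r+r')H)^{-1}A^\top u$. By (6.1), $\|\nu\|_2^2\le CkL$ uniformly. We claim that also $N(\nu)^2=o_{\mathbb P}(kL)$ uniformly.

By symmetrization and contraction, a centered sub-Gaussian variable is dominated in convex order by a centered Gaussian of comparable sub-Gaussian norm. Apply this successively to the independent coordinates of $\xi$ and $Zw$. Then (D.1) gives $\log\mathbb Ee^{cN(\nu)^2}=o(kL)$ for each fixed $(w,r+r')$.

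A net of these parameters with fixed mesh $\eta$ has $e^{o(kL)}$ points, so Markov's inequality proves the claim on the net. By (6.1), moving off the net changes $\nu$ by at most $C\eta\sqrt{kL}$. Since $\eta$ is arbitrary, the claim follows.

*Step 2: a Fourier bound.* Let $z=Z'w'$, $Q=H(I+rH)^{-1}$, and $b=(I+rH)^{-1}A^\top u=(I+r'Q)\nu$. Then
$$\mathcal L(u-Az,r)=\mathcal L(u,r)-b^\top z+\tfrac12z^\top Qz.$$
Gaussian convolution gives the identity
$$\mathcal L(u,r)-\mathcal L(u,r+r')=\tfrac{r'}2b^\top\nu-\tfrac12\log\det(I+r'Q).\tag{D.2}$$
We must bound $\log\mathbb Ee^{b^\top z-z^\top Qz/2}$ by the right side of (D.2), up to $o_{\mathbb P}(kL)$.

Let $G\sim\mathcal N(0,Q)$ and $m(x)=\mathbb Ee^{xz_1}$. We have
$$b^\top z-\tfrac12z^\top Qz=\tfrac{r'^2}2\nu^\top Q\nu+\nu^\top z-\tfrac12(z-r'\nu)^\top Q(z-r'\nu).$$
Representing the exponential of the last term as a Gaussian characteristic function gives
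$$\mathbb Ee^{b^\top z-z^\top Qz/2}\le e^{r'^2\nu^\top Q\nu/2}\,\mathbb E_G\prod_j|m(\nu_j+\mathrm iG_j)|.\tag{D.3}$$

For $|x|,|t|\le k^{1/8}$, Taylor expansion of $\psi$ and the bound $\|w'\|_\infty\le k^{-1/4}$ give
$$\log|m(x+\mathrm it)|=\tfrac{r'}2(x^2-t^2)+O(r'k^{-1/8})(x^2+t^2).$$
For all real $x,t$, we also have $|m(x+\mathrm it)|\le m(x)\le e^{Cr'x^2}$. With $r''=(1-Ck^{-1/8})r'$, these bounds combine to give
$$\sum_j\log|m(\nu_j+\mathrm iG_j)|\le(1+o(1))\tfrac{r'}2\|\nu\|_2^2+CN(\nu)^2-\tfrac{r''}2\|G\|_2^2+(1+o(1))\tfrac{r''}2N(G)^2.$$

The weight $e^{-r''\|G\|_2^2/2}$ has mean $\det(I+r''Q)^{-1/2}$. After normalization, it changes the covariance of $G$ to $\Sigma=Q(I+r''Q)^{-1}$. Since $r''\|\Sigma\|_{\rm op}\le RM/(1+RM)<1$, (D.1) shows that the term involving $N(G)$ contributes only $e^{o(kL)}$.

Finally,
$$\log\det(I+r''Q)=\log\det(I+r'Q)+o(kL),\qquad r'^2\nu^\top Q\nu+r'\|\nu\|_2^2=r'b^\top\nu.$$
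Substituting into (D.3) and using Step 1 proves (6.4). ∎

## Appendix E. Proof of Proposition 1

Normalize $\sigma=\rho=1$, so that $s=C_1kL$. The constants $c,c',C,C'$ below do not depend on $C_1$.

Apply Lemma 1 with $M=F$ and $q=\lfloor c's/L\rfloor$. For small $c'$ and large $C_1$, it gives $\|F^{1/2}ZBw\|_2\asymp\sqrt s\|w\|_2$ on all $q$-sparse vectors. The block decomposition of Appendix C then gives, w.h.p. and for all $w$,
$$\|Xw\|_2\ge\|F^{1/2}ZBw\|_2\ge c\sqrt s\|w\|_2-C\sqrt L\|w\|_1.\tag{E.1}$$

Let $P$ project onto the left singular vectors of $A$ with $a_i>1$, and put $v=A^\top(I-P)\xi$. W.h.p., both $\|P\xi\|_2^2$ and $\|v\|_2^2$ are at most $3s$. Take $\Lambda=C'\sqrt{sL}$ with $C'$ large. Conditional sub-Gaussian tails give
$$\sum_j\big(|(B^\top Z^\top v)_j|-\Lambda/2\big)_+^2=O_{\mathbb P}(sde^{-2L})=o_{\mathbb P}(k\Lambda^2).$$
Thus w.h.p., for all $w$,
$$\xi^\top Xw\le\tfrac32s+\tfrac12\|Xw\|_2^2+\tfrac\Lambda2\|w\|_1+\Lambda\sqrt k\|w\|_2.$$

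For $w=\hat\beta-\beta^\star$, the optimality conditions imply $\|Xw\|_2^2\le\xi^\top Xw+\Lambda(2\sqrt k\|w\|_2-\|w\|_1)$. Combining the last two bounds,
$$\|Xw\|_2^2+\Lambda\|w\|_1\le sE,\qquad E=3+6C'\|w\|_2/\sqrt{C_1}.$$
By (E.1), $c\|w\|_2\le\sqrt E+CE/C'$. For large $C_1$, this bounds $\|w\|_2$ by a constant.

For the converse, take $\beta^\star=\mathbf 1_S/\sqrt k$ with $S$ uniform. The Gaussian maximum-entropy bound shows that the mutual information between $S$ and $(X,y)$ is at most $\mathcal I(b^2)/2\le kL/4$.

Two such signals in one ball of radius $1/4$ share at least $7k/8$ indices. Every such ball therefore has prior mass at most $2^ke^{-7kL/8}$. By Fano's inequality, the probability of an SE at most $1/16$ is bounded by
$$\frac{kL/4+\log2}{7kL/8-k\log2}\longrightarrow\frac27.$$
∎
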